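\documentclass[11pt, leqno]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\eps{\epsilon}
\def\bmin{\beta_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Delay Stability and the Heavy-Traffic Exponent\\ of the Max-Weight Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-hop switched networks under the Max-Weight policy as the load $1-\eps$ approaches capacity. The flows are independent and IID. Some have power-law tails with infinite variance, and the others have a finite moment of order above two. Assign the cost $\beta$ to a burst of a flow with tail $x^{-1-\beta}$, and let $\gamma$ be the least total cost of a sequence of bursts that makes a bottleneck queue positive in the fluid model. We call the limiting rate vector \emph{regular} if sufficiently small feasible perturbations of the fluid rates create no cheaper sequence of cost at most one.

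At regular rate vectors we prove the following: (i) if $\gamma<1$, the steady-state bottleneck workload $W$ satisfies $\P(W>x)\asymp\min\{1,x^{-\gamma}/\eps\}$, uniformly in $x\ge1$ and small $\eps$, for any number of bottlenecks; (ii) if, in addition, there is a single bottleneck and every heavy-tailed flow that uses it has $\beta>\gamma$, then $\eps^{1/\gamma}W$ converges to a law generated by clusters of bursts, which we identify; (iii) if $\gamma>1$, the bottleneck queues are delay stable and obey the heavy-traffic formula known for bounded arrivals. For a single bottleneck fed by light-tailed flows, at a regular rate vector, Max-Weight is heavy-traffic optimal if and only if the bottleneck queues are delay stable.
\end{abstract}

\section{Introduction}

This paper concerns a single-hop switched network that is scheduled by the Max-Weight policy \cite{TE92}, carries both heavy-tailed and light-tailed flows, and is loaded to within a fraction $\eps$ of its capacity. We relate two measures of performance. The first is \textbf{delay stability}, i.e., finiteness of the expected steady-state delay in a queue. The second is the \textbf{heavy-traffic exponent}, i.e., the power of $1/\eps$ that gives the typical steady-state backlog. The first is about rare events at a fixed load, and the second is about typical events at a high load. We show that, under a regularity condition on the arrival rates, one number determines both for the bottleneck queues.

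With light-tailed traffic the heavy-traffic exponent is one. If there is a single bottleneck, Max-Weight even minimizes the workload asymptotically \cite{S04}. Steady-state limits for bounded arrivals are derived in \cite{ES12,HM20} for one bottleneck, and in \cite{MS16,HM22} for several. For a single queue whose input has a tail of order $x^{-1-\beta}$, with $\beta\in(0,1)$, the exponent is $1/\beta$ \cite{BC99}. In all of these results, the exponent is a property of the traffic offered to the saturated resource. This is false for Max-Weight in general. Section 6 describes five queues with one light-tailed bottleneck and one heavy-tailed flow, which conflicts with no bottleneck queue. As the rate of a light-tailed flow outside the bottleneck increases, the order of the typical backlog changes from $\eps^{-1}$ to $\eps^{-2}$, and then to $\eps^{-4}$.

Our starting point is the work of Markakis, Modiano, and Tsitsiklis \cite{MMT12}. They found an arrival rate threshold above which delay instability spreads through a three-queue system. Below the threshold they proved delay stability, using a Lyapunov function that does not increase with the heavy-tailed queue. The first transition in our five-queue example occurs exactly at their threshold. The same authors treated general networks in \cite{MMT14}, and gave a fluid criterion for delay instability, based on one burst, in \cite{MMT18}.

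The closest earlier work is that of Sharifnassab and Tsitsiklis \cite{ST23}, who characterized robust delay stability through fluid paths with several jumps and perturbed rates. Our indices are adapted from their criterion, and we also take from them the idea of measuring the distance to the set that such paths can reach. Their theorem decides whether expected queue lengths are bounded, and does not address the dependence on the load. Exponents given by a cheapest combination of large jumps appear in earlier large deviations results, e.g., \cite{ZBM04,RBZ19}. Here such a combination governs the typical behavior of the system.

Let $\gamma$ be the index described in the abstract, and let $W$ be the bottleneck workload. For independent IID flows with the tails specified in Section 2.2, and at regular rate vectors (Definition 1), our contributions are the following:
\begin{enumerate}
\item[(i)] for $\gamma<1$, we determine $\P(W>x)$ up to constant factors, uniformly in the level and the load; the heavy-traffic exponent is $1/\gamma$, for any number of bottlenecks and any number of bursts (Theorem 1);
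\item[(ii)] for $\gamma<1$ and a single bottleneck whose own flows have costs above $\gamma$, we identify the limit law of $\eps^{1/\gamma}W$ (Theorem 2);
\item[(iii)] for $\gamma>1$, we show that the light-tailed heavy-traffic formula holds exactly for the bottleneck queues (Theorem 3);
\item[(iv)] for a single light-tailed bottleneck, we show that delay stability of the bottleneck queues is equivalent to heavy-traffic optimality (Theorem 4).
\end{enumerate}
The underlying upper and lower bounds do not require regularity. Regularity makes them match.

Section 2 contains the model and the definitions. Section 3 develops our main tool, a finite family of Lyapunov functions with tail bounds that are uniform in the load. Sections 4 and 5 treat the delay unstable and delay stable cases, respectively. Section 6 computes $\gamma$ in examples, and Section 7 discusses what remains open.

\section{Model and Definitions}

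We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $\E[X;E]$ for $\E[X1_E]$. The positive constants $c$ and $C$ may change from line to line. They never depend on $\eps$ or on the level $x$. All statements are for sufficiently small $\eps>0$, and lengths of time windows are rounded to integers.

\subsection{The dynamics and the Max-Weight policy}

There are $N$ queues. The set $\mathcal S\subset\{0,1\}^N$ of \textbf{feasible schedules} contains the unit vectors, and is closed under setting coordinates to zero. Let $\Lambda$ be its convex hull, and let
\[
\M(q)=\arg\max_{s\in\Lambda}\ip qs .
\]
At slot $t$, the Max-Weight policy selects $S(t)\in\mathcal S\cap\M(Q(t))$, where $Q(t)$ is the vector of queue lengths. Ties are broken by a fixed, possibly randomized, rule that depends only on $Q(t)$. Removing empty queues from a schedule does not change its weight, so we take $S(t)\le Q(t)$. If $A(t)$ is the vector of arrivals, then
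\[
Q(t+1)=Q(t)+\Delta(t),\qquad \Delta(t)=A(t)-S(t).
\]

\subsection{The arrival processes}

Let $\bar A_1,\ldots,\bar A_N$ be nonconstant random variables with values in $\mathbb Z_+$. Their mean vector $\lambda$ has positive entries and lies on the boundary of $\Lambda$. The \textbf{files} $A_i(t)$ are independent over $i$ and $t$. Each $A_i(t)$ is a copy of $\bar A_i$ with probability $1-\eps$, and is zero otherwise.

Every flow is of one of two types. Flow $j$ is \textbf{heavy-tailed} if
\[
\P(\bar A_j>x)\sim c_jx^{-1-\beta_j}\quad\text{as }x\to\infty,\qquad c_j>0,\quad\beta_j\in(0,1).
\]
It is \textbf{light-tailed} if $\bar A_j$ has a finite moment of some order greater than two. For uniformity of notation, we set $\beta_j=1+\delta_0$ for all light-tailed flows, and let $\bmin=\min_j\beta_j$. Here $\delta_0\in(0,1)$ is chosen so small that $\delta_0\le2\bmin$ and
\[
\P(\bar A_j>x)\le Cx^{-1-\beta_j}\qquad\text{for all $j$ and all }x>0.
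\]

\subsection{The stability region and its bottlenecks}

We use two elementary facts repeatedly. First, if $\|\nabla h\|\le1$ and $\nabla h$ is $(1/x)$-Lipschitz, then
\begin{equation}\label{taylor}
\big|h(z+y)-h(z)-\ip{\nabla h(z)}{y}\big|\le2\min\{\|y\|,\|y\|^2/x\}.
\end{equation}
Second, if $X$ and $X'$ have the same law and $X'-X$ is integrable, then $\E[X'-X]=0$. (Truncate both variables at $\pm L$, and let $L\to\infty$ by dominated convergence.) We call this the \textbf{zero drift} property.

The rate vector $(1-\eps)\lambda$ is interior to $\Lambda$, so the chain $Q(t)$ has a unique stationary distribution. This is standard \cite{S04,MMT14}. It also follows from Foster's criterion and Eq.\ \eqref{taylor}, with $h(q)=(x^2+\|q\|^2)^{1/2}$ and $x$ large. Random variables without a time index are in steady state.

Let $K=\{k:\lambda\in\M(k)\}$ be the normal cone of $\Lambda$ at $\lambda$. It is a nonzero polyhedral cone in $\mathbb R_+^N$, and its polar $K^\circ$ is the cone of feasible directions of $\Lambda$ at $\lambda$. The set of \textbf{bottleneck queues} is
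\[
B=\{i:\ k_i>0\text{ for some }k\in K\}.
\]
We write $y_B$ for the vector $y$ with its coordinates outside $B$ set to zero. There is a \textbf{single bottleneck} if $K$ is a ray; this is the complete resource pooling condition.

Fix $\xi$ in the relative interior of $K$, with $\ip\xi\lambda=1$. Then $\xi_i>0$ exactly when $i\in B$. The \textbf{workload} and the \textbf{wasted capacity} are
\[
W(t)=\ip\xi{Q(t)},\qquad U(t)=1-\ip\xi{S(t)}\in[0,1].
\]
From the dynamics and the zero drift property,
\begin{equation}\label{work}
W(t+1)=W(t)+U(t)+\ip\xi{A(t)}-1,\qquad\E[U]=\eps .
\end{equation}

\subsection{Fluid paths with bursts}

A \textbf{fluid path} with rate $\ell\in\Lambda$ is a solution of $\dot q\in\ell-\M(q)$. We use the following standard properties; see \cite[Theorem 3.1]{B73} and \cite{STG20}. There is a unique path from every $q(0)\ge0$. It stays nonnegative and has bounded speed. Its right derivative exists at every time and belongs to $\ell-\M(q(t))$. Finally, the dynamics are \emph{nonexpansive}: the distance between two paths with the same rate never increases.

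We also allow piecewise constant rates $\ell(t)$, and finitely many \textbf{bursts}. A burst is an upward jump, of any size, in the coordinate of a heavy-tailed flow $j$, and its \textbf{cost} is $\beta_j$. The cost of a path is the sum of the costs of its bursts.

If $q(t)$ is a path, then $Lq(t/L)$ is a path of the same cost, for every $L>0$. Changing the size or the time of one burst by $u$ changes the state after that burst by at most $Cu$. At rate $\lambda$, the points of $K$ are equilibria, and the workload $\ip\xi{q(t)}$ is nondecreasing and bounded.

\medskip\noindent\textbf{Definition 1: (Burst Indices)} For $\eta\ge0$, an \emph{$\eta$-path} is a fluid path with bursts that starts from the empty state, and whose rates satisfy $\ell(t)\in\Lambda$ and $\|\ell(t)-\lambda\|\le\eta$. Let $\gamma_\eta$ be the least cost of an $\eta$-path on which some bottleneck queue becomes positive, with $\gamma_\eta=\infty$ if there is no such path. Set
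\[
\gamma=\gamma_0,\qquad\gamma^*=\lim_{\eta\downarrow0}\gamma_\eta .
\]
The rate vector $\lambda$ is \textbf{regular} if $\gamma^*=\gamma$ or $\gamma^*>1$.

\medskip
A path without bursts stays at zero, so $\bmin\le\gamma^*\le\gamma$. Also, $\gamma\le\beta_j$ for every heavy-tailed $j\in B$. Only finitely many costs lie below any given bound, so the minima in Definition 1 are attained.

To compare the network with its fluid model we use \cite[Theorem 2]{STG20}. It states that there is a constant $C$, depending only on $\mathcal S$, such that for every arrival sequence, the burst-free fluid path with rate $\lambda$ and $q(0)=Q(0)$ satisfies
\begin{equation}\label{stg}
\|Q(t)-q(t)\|\le C\Big(1+\|\lambda\|+\max_{u\le t}\Big\|\sum_{\tau<u}(A(\tau)-\lambda)\Big\|\Big),\qquad t\in\mathbb Z_+ .
\end{equation}

\medskip\noindent\textbf{Lemma 1: (Tracking)} Fix $T>0$ and $\kappa\in(0,1)$, and call a file \emph{large} if it exceeds $x^{1-\kappa}$. Let $\tilde A(t)$ be the arrivals with the large files removed, and let
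\[
D=\max_{t\le Tx}\Big\|\sum_{\tau<t}(\tilde A(\tau)-\lambda)\Big\| .
\]
Let $q$ be the fluid path with rate $\lambda$ and $q(0)=Q(0)$, to which each large file of slot $\tau$ is added at time $\tau+1$.
\begin{enumerate}
\item[(a)] If at most $m$ large files arrive before time $Tx$, then $\|Q(t)-q(t)\|\le C_m(1+D)$ for all integers $t\le Tx$. The constant $C_m$ does not depend on $T$.
\item[(b)] Outside an event of probability at most $C\exp(-cx^{\kappa/3})$, we have $D\le\eps\|\lambda\|Tx+o(x)$. The term $o(x)$ is deterministic and uniform in $\eps$.
\end{enumerate}

\begin{proof}
Apply Eq.\ \eqref{stg} on each stretch of slots without large files. In a slot with large files, $Q$ and $q$ receive the same files, and their remaining increments have norm at most $C+2D$. By nonexpansiveness, these errors at most add up, which proves (a).

The variables $\tilde A_i(\tau)$ are IID, are bounded by $x^{1-\kappa}$, and have variance at most $\lambda_ix^{1-\kappa}$. Their mean is $(1-\eps)\lambda_i-o(1)$. By the maximal form of Bernstein's inequality, their centered partial sums up to time $Tx$ exceed $x^{1-\kappa/3}$ in absolute value with probability at most $C\exp(-cx^{\kappa/3})$. This proves (b).
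\end{proof}

\subsection{Delay stability and heavy-traffic optimality}

\noindent\textbf{Definition 2: (Delay Stability)} Queue $i$ is delay stable if $\E[Q_i]<\infty$.

\medskip
Under first-come, first-served service within each queue, this is equivalent to a finite expected file delay \cite[Lemma 1]{MMT14}. All bottleneck queues are delay stable exactly when $\E[W]<\infty$.

Suppose that there is a single bottleneck and that all flows in $B$ are light-tailed. Let $v=\Var\ip\xi{\bar A}>0$, with the $\bar A_i$ taken independent. Under every policy, $W(t+1)\ge[W(t)-1]^++\ip\xi{A(t)}$. Thus $W$ dominates the workload of a single-server queue. Multiplied by $\eps$, that workload converges to the exponential law with mean $v/2$ \cite{K61}.

\medskip\noindent\textbf{Definition 3: (Heavy-Traffic Optimality)} In this setting, a policy is heavy-traffic optimal if $\eps W$ converges in distribution to the exponential law with mean $v/2$.

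\section{A Family of Lyapunov Functions}

The Lyapunov function of \cite{MMT12} never increases at a burst. Such a function cannot describe a network in which a few bursts are harmless, but sufficiently many reach the bottleneck. We therefore use one function for each budget of bursts. A burst may increase one of these functions, but only up to the current value of a function with a smaller budget. This leads to an induction on the budget.

Let $\bar\gamma=\min\{\gamma^*,1+\delta_0\}$. Fix $\eta>0$ so small that $\gamma_\eta\ge\bar\gamma$, and that $\lambda+y\in\Lambda$ for all $y\in K^\circ$ with $\|y\|\le\eta$. For $0<a\le\bar\gamma$, let $R_a$ be the closure of the set of states visited by $\eta$-paths of cost strictly less than $a$. Define
\[
d_a(q)=\dist(q,K+R_a),\qquad d=d_{\bar\gamma},
\]
and set $d_a\equiv\infty$ for $a\le0$.

The points of $R_a$ vanish on $B$, and the points of $K$ vanish outside $B$. By nonexpansiveness, $R_a$ is invariant under the fluid dynamics for every rate allowed in an $\eta$-path. If $\beta_j<a$, then flow $j$ is heavy-tailed and $R_{a-\beta_j}+be_j\subset R_a$. Consequently, for all $j$ and all $b\ge0$,
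\begin{equation}\label{jump}
d_a(q+be_j)\le d_{a-\beta_j}(q).
\end{equation}

\medskip\noindent\textbf{Lemma 2: (Drift and Waste)} Let $0<a\le\bar\gamma$. Write $q=k+r+z$, with $k\in K$, $r\in R_a$, and $\|z\|=d_a(q)$. Then $k$ is the projection of $q$ on $K$, and every $s\in\M(q)$ satisfies
\begin{equation}\label{geom}
\ip z{\lambda-s}\le-\eta\|z\|,\qquad 0\le\ip k{\lambda-s}\le C\|z\| .
\end{equation}

\begin{proof}
Since $K$ and $R_a$ use disjoint sets of coordinates, $k$ is the projection of $q$ on $K$. Hence $z\in K^\circ$ and $\ip zk=0$. Let $\ell=\lambda+\eta z/\|z\|$, or $\ell=\lambda$ if $z=0$. Then $\ell\in\Lambda$.

The fluid path with rate $\ell$ that starts at $r$ stays in $R_a$. Write its initial right derivative as $\ell-s'$, with $s'\in\M(r)$. Since $k+r$ is a nearest point to $q$ in $K+R_a$, we have $\ip z{\ell-s'}\le0$, i.e.,
\[
\ip z{s'}\ge\ip z\lambda+\eta\|z\| .
\]
The derivative vanishes on $B$, so $\ip k{s'}=\ip k\ell=\ip k\lambda$. Using $s\in\M(q)$ and $s'\in\M(r)$, we obtain
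\[
0\le\ip q{s-s'}\le\ip{k+z}{s-s'}\le-\ip k{\lambda-s}-\ip z{\lambda-s}-\eta\|z\| .
\]
Finally, $\ip k{\lambda-s}\ge0$ by the definition of $K$. Both claims follow.
\end{proof}

With a single bottleneck, let $\zeta=\xi/\|\xi\|^2$. The projection of $Q$ on $K$ is then $W\zeta$, and Eq.\ \eqref{geom} gives $WU\le Cd(Q)$. Since $U$ takes finitely many values,
\begin{equation}\label{nowaste}
U(t)>0\quad\Longrightarrow\quad W(t)\le Cd(Q(t))\qquad\text{(single bottleneck)}.
\end{equation}

\medskip\noindent\textbf{Proposition 1:} For every $a\in(0,\bar\gamma]$ there is a constant $C$ such that $\P(d_a(Q)>x)\le Cx^{-a}$, for all $x>0$ and all small $\eps$.

\begin{proof}
\textbf{Step 1: a one-step inequality.} Let $g(0)=0$ and $g'(u)=\min\{[u-1]^+,1\}$. For $x\ge4N$, define
\[
F(q)=x\,g\big(d_a(q)/x\big).
\]
We bound the drift of $F$ at a state $q$ in two cases.

Suppose that $d_a(q)>x/2$, and let $z$ be as in Lemma 2. Then $F(q+\Delta)\le h(z+\Delta)$, where $h(y)=xg(\|y\|/x)$ satisfies the conditions of Eq.\ \eqref{taylor}. Given the schedule $S$, the mean of $\Delta$ is $\lambda-S-\eps\lambda$. By Eq.\ \eqref{geom}, if $\eps\|\lambda\|\le\eta/2$, the drift of $F$ is at most
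\[
-\tfrac\eta2\,1_{\{d_a(q)>2x\}}+\theta(x).
\]
Here $\theta(x)=2\E\min\{Y,Y^2/x\}$ with $Y=N+\|\bar A\|$, so $\theta(x)\to0$ as $x\to\infty$.

Suppose instead that $d_a(q)\le x/2$. Then $F(q)=0$, and
\[
\E[F(q+\Delta)]\le\int_x^\infty\P\big(d_a(q+\Delta)>y\big)\,dy .
\]
Fix $y\ge x$. The service and the files of size at most $y/(4N)$ together move the state by at most $y/2$. If no file exceeds $y/(4N)$, then $d_a(q+\Delta)\le y$. If only the file of flow $j$ does, then $d_a(q+\Delta)\le d_{a-\beta_j}(q)+y/2$, by Eq.\ \eqref{jump}. Two or more files exceed $y/(4N)$ with probability at most $Cy^{-2-2\bmin}$.

Combining the two cases, we have for every state $q$
\begin{align}
\E[F(q+\Delta)]-F(q)\le{}&-\tfrac\eta2\,1_{\{d_a(q)>2x\}}+\theta(x)\,1_{\{d_a(q)>x/2\}}+Cx^{-1-2\bmin}\nonumber\\
&+C\sum_j\int_x^\infty y^{-1-\beta_j}\,1_{\{d_{a-\beta_j}(q)>y/2\}}\,dy .\label{onestep}
\end{align}

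\textbf{Step 2: induction on $\lceil a/\bmin\rceil$.} For $y\ge1$ we have $\P(d_{a-\beta_j}(Q)>y/2)\le Cy^{\beta_j-a}$. This is trivial if $a\le\beta_j$, and is the induction hypothesis otherwise. The function $F$ is Lipschitz, so it has zero drift in steady state. Let $p(x)=\P(d_a(Q)>x)$. Since $a\le1+2\bmin$, Eq.\ \eqref{onestep} gives
\[
p(2x)\le C\theta(x)\,p(x/2)+Cx^{-a}.
\]
Hence there is some $x_0$, independent of $\eps$, such that
\[
(2x)^ap(2x)\le\tfrac12(x/2)^ap(x/2)+C,\qquad x\ge x_0 .
\]
Iterating this inequality shows that $x^ap(x)$ is bounded, uniformly in $\eps$.
\end{proof}

For $a=\bmin$ we have $R_a=\{0\}$, and Proposition 1 becomes
\begin{equation}\label{ssc}
\P\big(\dist(Q,K)>x\big)\le Cx^{-\bmin}.
\end{equation}
In particular, the queues outside $B$ remain tight as $\eps\to0$. The order of the total backlog is therefore that of $W$.

\section{Delay Instability Region}

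We first determine the size of the workload when a cheap sequence of bursts reaches the bottleneck.

\medskip\noindent\textbf{Theorem 1:} Consider the network of Section 2, with any number of bottlenecks. The following hold for all $x\ge1$ and all small $\eps$.
\begin{enumerate}
\item[(a)] If $\gamma\le1$, then $\P(W>x)\ge c\min\{1,x^{-\gamma}/\eps\}$, so some bottleneck queue is delay unstable. Moreover, $\limsup_{\eps\to0}\P(W\le\delta\eps^{-1/\gamma})\le C\delta^\gamma$ for all $\delta>0$.
\item[(b)] If $\gamma^*<1$, then $\P(W>x)\le Cx^{-\gamma^*}/\eps$. If $\gamma^*=1$, then $\P(W>x)\le C\log(2x)/(\eps x)$.
\end{enumerate}
In particular, if $\lambda$ is regular and $\gamma<1$, then
\[
c\min\Big\{1,\frac{x^{-\gamma}}\eps\Big\}\le\P(W>x)\le C\min\Big\{1,\frac{x^{-\gamma}}\eps\Big\},
\]
and every sequence $\eps\to0$ has a subsequence along which $\eps^{1/\gamma}W$ converges in distribution to a positive finite limit.

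\medskip
Here is the intuition. A burst of size of order $x$ affects the network for a time of order $x$. Groups of such bursts with total cost $\gamma$ therefore occur at a rate of order $x^{-1-\gamma}$. When the workload is of order $x$, a suitably timed group wastes an amount of bottleneck capacity of order $x$, while cheaper groups waste none. The workload thus acquires an upward drift of order $x^{-\gamma}$. It settles at the level where this drift equals the spare capacity $\eps$. The next lemma gives the lower bound on the drift.

\medskip\noindent\textbf{Lemma 3: (Capacity Lost to Bursts)} Suppose that $\gamma\le1$ and that $\beta_j>\gamma$ for all $j\in B$. Then, for all large $x$ and all small $\eps$,
\begin{equation}\label{lost}
\E[U;W>x]\ge cx^{-\gamma}\big(\P(W\le x)-Cx^{-\bmin}\big).
\end{equation}

\begin{proof}
Take a $0$-path $q$ of cost $\gamma$ on which a bottleneck queue becomes positive. Let its bursts have flows $j_i$, times $t_i$, and sizes $b_i$, for $i=1,\ldots,m$. None of the $j_i$ is in $B$. After a small perturbation, the times are distinct. After rescaling, they are at least two units apart and all $b_i\ge1$. Moreover, we can arrange that $\ip\xi{q(T)}\ge L$ for some $T\ge t_m+2$, where $L$ is a constant to be chosen.

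Apply Lemma 1, with $\kappa$ so small that the expected number of large files in $[0,Tx)$ tends to zero. Consider the event that there are exactly $m$ large files in this window, and that the $i$th one belongs to flow $j_i$, arrives during $[t_ix,(t_i+1)x)$, and has size in $(b_ix,(b_i+1)x]$. Its probability is at least
\[
c\prod_{i=1}^m x\cdot x^{-1-\beta_{j_i}}=cx^{-\gamma}.
\]
By Lemma 1(b), for large $x$ and small $\eps$, a bound of the same form holds if we also require $D\le x$. The resulting event is independent of $Q(0)$.

Suppose that this event occurs, that $W(0)\le x$, and that $\dist(Q(0),K)\le x$. Then $\|Q(0)\|\le Cx$. Lemma 1(a) and nonexpansiveness give $W(Tx)\ge(L-C')x$, where $C'$ does not depend on $L$ or $T$. Now sum Eq.\ \eqref{work} from the last slot at which $W\le x$. No large file arrives at a bottleneck queue, so
\[
W(Tx)\le x+1+2\|\xi\|D+\sum_{t<Tx}U(t)1_{\{W(t)>x\}} .
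\]
If $L$ was chosen large enough, the last sum is at least $x$. In steady state its expectation is $Tx\,\E[U;W>x]$. The lemma follows from Eq.\ \eqref{ssc}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
\textbf{Step 1: the lower bound.} Let $W'$ be the workload one slot after $W$. Since $W'\ge\ip\xi A$,
\[
[W'-x]^+-[W-x]^+\ge(W'-W)1_{\{W>x\}}+[\ip\xi A-x]^+1_{\{W\le x\}} .
\]
The zero drift property and Eq.\ \eqref{work} give
\[
\eps\,\P(W>x)\ge\E[U;W>x]+\P(W\le x)\,\E[\ip\xi A-x]^+ .
\]
If $\beta_j=\gamma$ for some $j\in B$, then $\E[\ip\xi A-x]^+\ge cx^{-\gamma}$. Otherwise Lemma 3 applies. In either case, for large $x$,
\begin{equation}\label{lower}
\eps\,\P(W>x)\ge cx^{-\gamma}\big(\P(W\le x)-Cx^{-\bmin}\big).
\end{equation}
Thus, for large $x$, either $\P(W>x)\ge1/2$ or $\P(W>x)\ge cx^{-\gamma}/\eps$. Smaller values of $x$ are covered by monotonicity. The last claim of part (a) is Eq.\ \eqref{lower} with $x=\delta\eps^{-1/\gamma}$.

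\textbf{Step 2: the upper bound.} Let $k$ be the projection of $q$ on $K$, and define
\[
V(q)=\|k\|=\dist(q,K^\circ),\qquad V_x(q)=\big(x^2+V(q)^2\big)^{1/2}.
\]
The cone $K^\circ$ contains $q-k$ and every vector that vanishes on $B$. Hence $V(q+\Delta)\le\|k+\Delta_B\|$, and Eq.\ \eqref{taylor} gives
\[
V_x(q+\Delta)-V_x(q)\le\frac{\ip k\Delta}{V_x(q)}+2\min\{\|\Delta_B\|,\|\Delta_B\|^2/x\}.
\]
We have $\ip k\lambda\ge c\|k\|$. By Lemma 2, $\ip k{\lambda-S}\le C\min\{\|k\|,d(q)\}$. The zero drift property now yields
\begin{equation}\label{upper}
\eps\,\E\Big[\frac{V(Q)}{V_x(Q)}\Big]\le C\,\E\min\Big\{1,\frac{d(Q)}x\Big\}+C\,\E\min\Big\{\|\Delta_B\|,\frac{\|\Delta_B\|^2}x\Big\}.
\end{equation}
Proposition 1 gives $\P(d(Q)>y)\le Cy^{-\bar\gamma}$. Since $\beta_j\ge\bar\gamma$ for all $j\in B$, we also have $\P(\|\Delta_B\|>y)\le Cy^{-1-\bar\gamma}$. Integrating these tails, the right-hand side of Eq.\ \eqref{upper} is at most
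\begin{equation}\label{three}
Cx^{-\bar\gamma}\ \text{ if }\bar\gamma<1,\qquad C\log(2x)/x\ \text{ if }\bar\gamma=1,\qquad C/x\ \text{ if }\bar\gamma>1 .
\end{equation}
Finally, $W\le\|\xi\|V(Q)$, so $V(Q)/V_x(Q)\ge c$ whenever $W>x$. This proves part (b).
\end{proof}

We next identify the limit when there is a single bottleneck. A \textbf{cluster} $\omega$ is a sequence of bursts of total cost $\gamma$, with flows $j_1,\ldots,j_m$, times $0=t_1<\cdots<t_m$, and sizes $b_1,\ldots,b_m$. There are finitely many possible sequences of flows. On each of them, define the measure
\[
\mu(d\omega)=dt_2\cdots dt_m\prod_{i=1}^m c_{j_i}(1+\beta_{j_i})\,b_i^{-2-\beta_{j_i}}\,db_i .
\]
Let $G_t(w,\omega)$ be the workload at time $t$ of the fluid path with rate $\lambda$ that starts at $w\zeta$ and receives the cluster $\omega$. Let $G_\infty(w,\omega)$ be its limit as $t\to\infty$, and set
\[
H(y)=\mu\{\omega:G_\infty(1,\omega)>y\},\qquad y\ge1 .
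\]
Multiplying all times and sizes by $w$ multiplies the measure of a set of clusters by $w^{-1-\gamma}$. Hence
\begin{equation}\label{scale}
\mu\{\omega:G_\infty(w,\omega)>y\}=w^{-1-\gamma}H(y/w),\qquad y\ge w>0 .
\end{equation}

\medskip\noindent\textbf{Theorem 2:} Suppose that there is a single bottleneck, that $\lambda$ is regular, that $\gamma<1$, and that $\beta_j>\gamma$ for all $j\in B$. Then $\eps^{1/\gamma}Q$ converges in distribution to $Z\zeta$. The random variable $Z$ has the unique probability density $p$ on $(0,\infty)$ that satisfies
\begin{equation}\label{volterra}
p(y)=\int_0^yw^{-1-\gamma}H(y/w)\,p(w)\,dw\qquad\text{for almost all }y>0 .
\end{equation}
Its law is determined by the moments
\begin{equation}\label{moments}
\E[Z^{-l\gamma}]=\prod_{i=0}^{l-1}\Big(\int_1^\infty y^{-i\gamma}H(y)\,dy\Big)^{-1},\qquad l=1,2,\ldots
\end{equation}

Eq.\ \eqref{volterra} balances the crossings of level $y$ by a process that decreases at unit speed and jumps up when a cluster arrives. The main difficulty in the proof is that individual bursts can be much more frequent than clusters, and can last much longer. We must show that a very large burst in the distant past does not contribute to the limit.

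\begin{proof}
Let $n=\eps^{-1/\gamma}$, and note that $\bar\gamma=\gamma$. By Theorem 1 and Eq.\ \eqref{ssc}, we may pass to a subsequence along which $Q/n$ converges in distribution to $Z\zeta$, with $0<Z<\infty$ almost surely. Let $\phi\ge0$ be continuously differentiable, with compact support in $(0,\infty)$, and let $f(w)=\int_0^w\phi(y)\,dy$. We compute the limit of $n^\gamma\E[\phi(W/n)U]$ in two ways.

\textbf{Step 1: the balance of crossings.} Apply the zero drift property to $nf(W/n)$. By Eqs.\ \eqref{taylor} and \eqref{work},
\[
\big|\E[\phi(W/n)(U-\eps)]\big|\le C\,\E\min\{\|\Delta_B\|,\|\Delta_B\|^2/n\}=o(n^{-\gamma}).
\]
The last estimate holds because $\gamma<1$ and $\beta_j>\gamma$ on $B$. Since $\eps=n^{-\gamma}$,
\begin{equation}\label{balance}
n^\gamma\E[\phi(W/n)U]\to\E[\phi(Z)].
\end{equation}

\textbf{Step 2: rare initial states are forgotten.} Consider the stationary chain, and let $E_n=\{\dist(Q(0),K)>\sqrt n\}$. Then $\P(E_n)\to0$. For $a\le\gamma$ and $\delta,T>0$, define
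\[
\Psi_a(\delta,T)=\limsup_{n\to\infty}\ \frac{n^a}{Tn}\sum_{t<Tn}\P\big(d_a(Q(t))>\delta n,\ E_n\big).
\]
We claim that
\begin{equation}\label{forget}
\lim_{T\to\infty}\Psi_a(\delta,T)=0\qquad\text{for all }\delta>0 .
\end{equation}
For $a\le0$ we have $\Psi_a=0$. Let $a>0$, and let $E_n'=E_n\cap\{d_a(Q(0))\le Tn\}$. By Proposition 1, replacing $E_n$ by $E_n'$ changes $\Psi_a$ by at most $CT^{-a}$.

Take $x=\delta n/2$ in Eq.\ \eqref{onestep}, evaluate it at $Q(t)$, take expectations on $E_n'$, and sum over $t<Tn$. The left-hand sides telescope to at least $-\E[F(Q(0));E_n']$. Since $a<1$,
\[
\E[F(Q(0));E_n']\le\int_0^{Tn}\P(d_a(Q)>y)\,dy\le C(Tn)^{1-a}.
\]
By Proposition 1, the term with $\theta(x)$ is $o(n^{-a})$ per slot. So is the term $Cx^{-1-2\bmin}$. In the integral, we bound the indicator by its value at $y=x$. Multiplying by $n^a/(Tn)$, we obtain
\[
\Psi_a(\delta,T)\le CT^{-a}+C\sum_j\delta^{-\beta_j}\,\Psi_{a-\beta_j}(\delta/4,T).
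\]
Eq.\ \eqref{forget} follows by induction on $\lceil a/\bmin\rceil$.

\textbf{Step 3: the waste in one window.} Fix $T$, and let
\[
X_n=\frac1n\sum_{t<Tn}\phi(W(t)/n)\,U(t),
\]
so that $0\le X_n\le CT$. We show that $n^\gamma\E[X_n\mid Q(0)=q]$ is bounded, uniformly over large $n$ and over states with $\dist(q,K)\le\sqrt n$. We also show that, along such states with $q/n\to w\zeta$ and $w>0$, it converges to
\[
J_T(w)=\int_0^T\!\int1_{\{t_m<t\}}\big[f(G_t(w,\omega))-f(w)\big]\,\mu(d\omega)\,dt .
\]

Apply Lemma 1 with $x=n$, and give a large file of flow $j$ the cost $\beta_j$. The expected number of large files of flow $j$ in the window is $O(n^{-\beta_j+3\kappa})$. If the total cost exceeds $\gamma$, then some set of at most $1+\gamma/\bmin$ large files has cost at least $\gamma'$, the smallest possible cost above $\gamma$. For small $\kappa$, a union bound shows that this has probability $o(n^{-\gamma})$. By Lemma 1(b), we may therefore assume that the total cost is at most $\gamma$ and that $D=o(n)$. No large file then belongs to a bottleneck flow or to a light-tailed flow.

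Let $r(t)$ be a $0$-path of cost less than $\gamma$, and let $k\in K$. The service rates of $r(t)$ agree with $\lambda$ on $B$, so they belong to $\M(k)$ as well as to $\M(r(t))$. Hence $k+r(t)$ is the fluid path from $k$ with the same bursts, and it stays in $K+R_\gamma$.

Now fix a small $\delta>0$. Suppose that the total cost is less than $\gamma$, or that one of the large files is at most $\delta n$. In the latter case, delete that file from the fluid path, which moves the path by at most $\delta n$. Lemma 1(a) then gives $d(Q(t))\le\delta n+o(n)$ throughout the window. By Eq.\ \eqref{nowaste}, $X_n=0$, provided that $\delta$ is small relative to the support of $\phi$.

What remains is the event that the large files have cost exactly $\gamma$ and all exceed $\delta n$. It has probability $O(n^{-\gamma})$, which proves the uniform bound. The part of it on which two large files share a slot has probability $O(n^{-1-\gamma})$. On the rest, divide times and sizes by $n$, and describe the large files by a cluster $\omega$ and by the time $t$ from the first burst to the end of the window. By independence and the tail assumption, $n^\gamma$ times the law of $(t,\omega)$ on this event converges weakly to the finite measure
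\[
1_{\{t_m<t<T\}}\,1_{\{\min_ib_i>\delta\}}\,dt\,\mu(d\omega).
\]

On the same event, $W(u)$ is within $\|\xi\|D=o(n)$ of the nondecreasing sequence $W(0)+\sum_{\tau<u}U(\tau)$. Replacing $W$ by this sequence turns $X_n$ into a Riemann sum for the integral of $\phi$. Together with Lemma 1(a), this gives
\[
X_n=f\big(W(Tn)/n\big)-f(w)+o(1)=f(G_t(w,\omega))-f(w)+o(1),
\]
uniformly on the event. The function $f(G_t(w,\omega))$ is bounded and continuous in $(t,\omega)$. The limit is therefore $J_T(w)$ with the integral restricted to $\{\min_ib_i>\delta\}$. Since this holds for every small $\delta$, monotone convergence removes the restriction.

\textbf{Step 4: identification of the limit.} By stationarity, $\E[\phi(W/n)U]=\E[X_n]/T$. Step 3, the Skorokhod representation, and bounded convergence give
\[
n^\gamma\E[X_n;E_n^c]\to\E[J_T(Z)].
\]
By Eq.\ \eqref{nowaste}, for some $\delta>0$ that depends only on $\phi$ and the network,
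\[
\limsup_{n\to\infty}\ n^\gamma\E[X_n;E_n]/T\le C\,\Psi_\gamma(\delta,T).
\]
Eqs.\ \eqref{balance} and \eqref{forget} now imply that $\E[\phi(Z)]=\lim_{T\to\infty}\E[J_T(Z)]/T$.

The inner integral in $J_T$ is nondecreasing in $t$. By monotone convergence and Eq.\ \eqref{scale},
\[
\E[\phi(Z)]=\E\int\big[f(G_\infty(Z,\omega))-f(Z)\big]\mu(d\omega)=\E\Big[Z^{-1-\gamma}\int_Z^\infty\phi(y)H(y/Z)\,dy\Big].
\]
Since $\phi$ was arbitrary, $Z$ has a density that satisfies Eq.\ \eqref{volterra}.

Finally, let $Z$ have any probability density that satisfies Eq.\ \eqref{volterra}, and let $h_i=\int_1^\infty y^{-i\gamma}H(y)\,dy$. Tonelli's theorem gives
\[
\E[Z^{-i\gamma}]=h_i\,\E[Z^{-(i+1)\gamma}],\qquad i=0,1,\ldots
\]
The case $i=0$ shows that $0<h_0<\infty$. Hence every $h_i$ is positive and finite, and Eq.\ \eqref{moments} follows. The function $H$ is nonincreasing and is not zero almost everywhere, so $h_i\ge c/(i+1)$. Thus $\E[Z^{-l\gamma}]\le C^ll!$, and these moments determine the law of $Z^{-\gamma}$. All subsequential limits therefore coincide.
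\end{proof}

\section{Delay Stability Region}

We now show that if every sequence of bursts that reaches the bottleneck is expensive, then the heavy-tailed flows leave no trace in the heavy-traffic formulas. Let $\Pi$ be the matrix of the orthogonal projection on the linear span of $K$.

\medskip\noindent\textbf{Theorem 3:} Suppose that $\gamma^*>1$. Then all bottleneck queues are delay stable for small $\eps$, and
\begin{equation}\label{classical}
\lim_{\eps\to0}\ \eps\sum_{i\in B}\lambda_i\,\E[Q_i]=\frac12\sum_{i\in B}\Pi_{ii}\Var(\bar A_i).
\end{equation}

For bounded arrivals, formulas of this form are derived in \cite{MS16,HM22}, and we use the same quadratic test function. Those derivations rely on moment bounds for $\dist(Q,K)$. With a heavy-tailed flow, this distance has infinite mean. We replace it by $d(Q)$, which is uniformly integrable and still controls the waste.

\begin{proof}
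Since $\gamma^*>1$, all bottleneck flows are light-tailed, and $\bar\gamma>1$. Multiply Eq.\ \eqref{upper} by $x$, use Eq.\ \eqref{three}, and let $x\to\infty$. Monotone convergence gives $\eps\,\E[V(Q)]\le C$. Hence $\E[W]\le C/\eps$, which proves delay stability.

The vector $\Pi Q$ depends only on $Q_B$, so the increment of $\|\Pi Q\|^2$ is integrable. The zero drift property gives
\begin{equation}\label{quad}
2\eps\,\E\ip{\Pi Q}\lambda=\E\|\Pi\Delta\|^2+2\,\E\ip{\Pi Q}{\lambda-S}.
\end{equation}
The linear function $k\mapsto\ip k{\lambda-S}$ is nonnegative on $K$. If $U=0$, it vanishes at the relative interior point $\xi$, and so $\Pi(\lambda-S)=0$. Also, $\P(U>0)\le C\eps$, by Eq.\ \eqref{work}. It follows that
\[
\E\|\Pi\Delta\|^2\to\sum_{i\in B}\Pi_{ii}\Var(\bar A_i).
\]

Write $Q=k+r+z$ as in Lemma 2, with $a=\bar\gamma$. Then $\Pi Q=k+\Pi z$, and Eq.\ \eqref{geom} gives
\[
\big|\ip{\Pi Q}{\lambda-S}\big|\le C\,d(Q)\,1_{\{U>0\}} .
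\]
By Proposition 1, $d(Q)$ is uniformly integrable, so the last term of Eq.\ \eqref{quad} tends to zero. Finally, both $\ip{\Pi Q}\lambda$ and $\sum_{i\in B}\lambda_iQ_i$ are within $Cd(Q)$ of $\ip k\lambda$. This proves Eq.\ \eqref{classical}.
\end{proof}

\medskip\noindent\textbf{Theorem 4:} Suppose that there is a single bottleneck, that all flows in $B$ are light-tailed, and that $\lambda$ is regular. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma>1$;
\item[(b)] all bottleneck queues are delay stable for all small $\eps$;
\item[(c)] the Max-Weight policy is heavy-traffic optimal.
\end{enumerate}

\begin{proof}
By regularity, (a) is equivalent to $\gamma^*>1$. Theorems 1(a) and 3 then show that (a) and (b) are equivalent.

For (c) we use the transform method of \cite{HM20}. Fix $\sigma>0$. By Eq.\ \eqref{work},
\[
\E[e^{-\sigma\eps W}]=\E[e^{-\sigma\eps(W+U)}]\cdot\E[e^{-\sigma\eps(\ip\xi A-1)}].
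\]
The last factor equals $1+\sigma\eps^2(1+\sigma v/2)+o(\eps^2)$. Expanding $e^{-\sigma\eps U}$, and using $\E[U^2]\le\E[U]=\eps$, we obtain
\[
(1+\sigma v/2)\,\E[e^{-\sigma\eps W}]=\eps^{-1}\E[Ue^{-\sigma\eps W}]+o(1).
\]
Thus (c) holds if and only if the right-hand side tends to one for every $\sigma>0$. Since $\E[U]=\eps$, this is equivalent to
\begin{equation}\label{crit}
\E[U;W>\delta/\eps]=o(\eps)\qquad\text{for all }\delta>0 .
\end{equation}

If (a) holds, then $\bar\gamma>1$. Eq.\ \eqref{nowaste} and Proposition 1 give $\E[U;W>x]\le Cx^{-\bar\gamma}$, and Eq.\ \eqref{crit} follows.

Conversely, suppose that (c) holds and that $\gamma\le1$. Then $\P(W\le1/\eps)$ has a positive limit. Lemma 3 gives $\E[U;W>1/\eps]\ge c\eps^\gamma\ge c\eps$, which contradicts Eq.\ \eqref{crit}.
\end{proof}

\noindent\textbf{Remark:} when the bottleneck flows are light-tailed, a scheduler that knows $\lambda$ can avoid the growth described in Theorem 1. It represents each flow $j\notin B$ by a light-tailed stream of tokens of rate $(1-\eps)(\lambda_j+\delta)$. It runs Max-Weight with the token counts in place of these queues, and offers service to queue $j$ whenever one of its tokens is served. For small $\delta$, the modified rate vector has the same cone $K$. There are no heavy-tailed flows in the modified system, so $\gamma^*=\infty$. Theorem 3, and Theorem 4 for a single bottleneck, then apply to the bottleneck queues. Every other queue is offered service at a rate above its arrival rate.

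\section{Examples}

\subsection{Five queues and one heavy-tailed flow}

Let the conflicting pairs of queues be $\{1,3\}$, $\{3,2\}$, $\{2,4\}$, and $\{4,5\}$. Then $\Lambda$ is the set of vectors $s\ge0$ with $s_i+s_j\le1$ for each of these pairs. Only flow 1 is heavy-tailed. Suppose that $\lambda_4+\lambda_5=1$ and that the other three constraints are strict. There is a single bottleneck, and $W=Q_4+Q_5$. Queues 1, 2, and 3 form the system of \cite{MMT12}.

\medskip\noindent\textbf{Proposition 2:} Let $\tau=(1+\lambda_1-\lambda_3)/2$. Then
\[
\gamma^*=\gamma=\begin{cases}
\infty,&\text{if }\lambda_2<\tau,\\
2\beta_1,&\text{if }\lambda_2>\tau\text{ and }(1+\lambda_2-\lambda_3)/2<\lambda_5,\\
\beta_1,&\text{if }\lambda_2>\tau\text{ and }(1+\lambda_2-\lambda_3)/2>\lambda_5.
\end{cases}
\]

\begin{proof}
Consider a fluid path of the three-queue system, with rates $\ell(t)$ close to $\lambda$ and service rates $(s_1,s_2,s_3)$. If $s_2\le1-\ell_4$ almost everywhere, then serving queues 4 and 5 at rates $\ell_4$ and $\ell_5$ extends it to a five-queue path with $q_4=q_5=0$. Conversely, every five-queue path with $q_4=q_5=0$ arises in this way. By uniqueness, the bottleneck stays empty exactly when $s_2\le1-\ell_4$ almost everywhere on the three-queue path.

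Let $u=(1+\ell_1-\ell_3)/2$, so that $u>\ell_1$. While $q_1>q_3$ and $q_2=0$, the service rates are $(1,\ell_2,0)$.

Suppose that $\lambda_2<\tau$. Once $q_1=q_3>0$, the rates $(u,\ell_2,1-u)$ are feasible, have maximum weight, and preserve this equality. The set $\{q_2=0,\ q_3\le q_1\}$ is thus invariant, also under bursts, and $s_2=\ell_2\le1-\ell_4$ on it. Hence $\gamma^*=\infty$.

Suppose that $\lambda_2>\tau$, and consider one burst. Once $q_1=q_3$, the path moves along $q_1+q_2=q_3$ with service rates $(u',u',1-u')$, where $u'=(2u+\ell_2)/3\in(\ell_1,\ell_2)$. Queue 2 grows until queue 1 empties. The path then returns to zero along $q_2=q_3$, with $s_2=(1+\ell_2-\ell_3)/2$. Only in this last phase can $s_2$ exceed $1-\ell_4$. In the third case of the proposition it does so at rate $\lambda$. In the second case it does not, for any rates near $\lambda$. However, a second burst while $q_2>0$ forces $s_2=1$ for a positive time, so two bursts suffice.
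\end{proof}

For instance, let $\beta_1=1/4$ and $(\lambda_1,\lambda_3,\lambda_4,\lambda_5)=(0.1,0.3,0.35,0.65)$. The typical workload has order $\eps^{-1}$ for $\lambda_2<0.4$, order $\eps^{-2}$ for $0.4<\lambda_2<0.6$, and order $\eps^{-4}$ for $0.6<\lambda_2<0.65$. The traffic offered to the bottleneck is the same in all three cases.

\subsection{Shared channels}

Suppose that any $\nu$ of the $N$ queues can be served simultaneously, so that $\Lambda=\{s\in[0,1]^N:\sum_is_i\le\nu\}$. Let flow $N$ be light-tailed with $\lambda_N=1$, let $\lambda_i<1$ for $i<N$, and let $\sum_i\lambda_i<\nu$. Queue $N$ is then the only bottleneck queue.

\medskip\noindent\textbf{Proposition 3:} With $J$ ranging over sets of heavy-tailed flows,
\[
\gamma=\min\Big\{\sum_{j\in J}\beta_j:\ |J|+\sum_{i\notin J}\lambda_i>\nu\Big\}.
\]
If no such set satisfies $|J|+\sum_{i\notin J}\lambda_i=\nu$, then $\gamma^*=\gamma$.

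\begin{proof}
Consider a path whose bursts all belong to flows in $J$, and whose rates satisfy $|J|+\sum_{i\notin J}\ell_i\le\nu$. Replacing $s_i$ by $\ell_i$ for all $i\notin J$ keeps any service vector in $\Lambda$. A maximizing vector therefore satisfies $\sum_{i\notin J}q_i(\ell_i-s_i)\le0$, so $\sum_{i\notin J}q_i^2$ stays at zero. This gives the lower bound on $\gamma$, and also on $\gamma^*$ when no equality holds.

Conversely, let $|J|+\sum_{i\notin J}\lambda_i>\nu$, and give each flow in $J$ a unit burst at time zero. Suppose that $q_N$ stays at zero, so that $s_N=1$. Every positive queue is then served at rate one, since otherwise moving service to it from queue $N$ would increase the weight. The queues outside $J$ therefore stay at zero, and are served at rates $\lambda_i$. Initially the total service rate exceeds $\nu$, a contradiction.
\end{proof}

Thus, for all rate vectors of this form outside finitely many hyperplanes, the heavy-traffic exponent of the light-tailed queue $N$ is given by a knapsack problem over the other flows.

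\subsection{Input-queued switches}

Consider an input-queued switch with at least one heavy-tailed flow, and with positive rates for all pairs of ports. Fix a saturated port. Every flow either uses this port, or conflicts with a flow that does. In the latter case, a burst leaves that bottleneck flow unserved for a positive time. Hence $\gamma^*=\gamma=\bmin$. Theorem 1 gives the exponent $1/\bmin$ for every set of saturated ports, wherever the heaviest flow is located.

\section{Discussion}

At regular rate vectors, the index that decides delay stability of the bottleneck queues also decides their heavy-traffic behavior. Delay instability is defined through an infinite expectation, and might seem to concern only rare events. When it reaches the bottleneck and $\gamma<1$, it determines the order of every fixed quantile of the workload. When $\gamma>1$, the bottleneck obeys the light-tailed formulas, even though other queues may have infinite mean.

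The main restriction is regularity. It holds for the switches of Section 6, and outside finitely many hyperplanes in the other two examples. We have not proved that it holds for almost every boundary point of every network. At an irregular point, a sequence of bursts may fail to reach the bottleneck in the fluid model, and yet do so with the help of ordinary fluctuations of the arrivals. Our bounds do not determine the exponent there.

Two further cases are not settled here. For $\gamma^*=\gamma=1$, the two bounds of Theorem 1 differ by a logarithmic factor. For $\gamma<1$ and several bottlenecks, Theorem 1 gives the order of the workload at regular rate vectors, but we have not identified a limit law.

\end{document}
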